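\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}
\title{The Limits of Scalable Security in Locally Connected Interference Channels With Colluding Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study confidential messages in locally connected $K$-user Gaussian interference channels when any $t$ receivers may pool their outputs. We find the exact sum secure degrees of freedom of every periodic lattice network, for almost all real gains, provided that its side exceeds $t$ times the width of the interference pattern. The value is $K(\lambda-1)/(2\lambda-1)$, where $\lambda$ is the least vertex expansion of a set of at most $t$ users. This is $2/(t+4)$ per user on a ring and asymptotically $\sqrt{8/t}$ on the square lattice. When all unintended receivers collude, again for almost all gains, a tree with at least three users has exactly half as many secure degrees of freedom as leaves, and a square grid has $\Theta(\sqrt K)$. Under this full collusion we also find the secure capacity per user of a grid to within a constant gap at every SNR, for unit direct gains, comparable cross gains and side at least $\log(1+\mathrm{INR})$.
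\end{abstract}

\section{Introduction}\label{intro}
Every receiver in a wireless network overhears messages meant for others. Wiretap codes \cite{wyner75,leung} protect these messages without computational assumptions. Combined with interference alignment \cite{cadambe,motahari}, they give sum secure degrees of freedom (s.s.d.f.) that grow linearly with the number $K$ of users \cite{koyluoglu}. For the fully connected channel with non-colluding receivers, Xie and Ulukus \cite{xie15} showed that the s.s.d.f.\ is $K(K-1)/(2K-1)$ for almost all gains.

In \cite{source}, Babaheidarian, Salimi and Papadimitratos ask for security that scales to any number of users, at finite SNR and without external helpers. Their security analysis treats one receiver at a time, and in that model \cite{xie15} already exceeds, for $K>2$, the s.s.d.f.\ of $1$ which they describe as optimal. Their Definition~1, however, demands more: each message must be hidden from the \emph{pooled} outputs of all other receivers. This raises the question of how far security can scale as we move from one listener to $K-1$. Related work has considered revealed messages \cite{gou}, colluding external eavesdroppers \cite{koksal}, and partially connected networks with non-colluding receivers and only topological knowledge \cite{mutangana}. We know of no earlier characterization for locally connected networks whose own receivers collude.

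In this work, we answer the question exactly for the periodic lattice networks used to model cellular systems \cite{wyner94}, for almost all gains and every coalition size $t$, once the network is large relative to $t$. The answer is an isoperimetric constant. Under the definition in \cite{source} we show that linear scaling can fail altogether. For almost all gains, a line of $K\ge3$ users has s.s.d.f.\ exactly $1$, and a square grid has order $\sqrt K$. At finite SNR, no scheme gains more than a constant per user over plain wiretap coding on a large enough grid with unit direct gains and comparable cross gains.

There are two main ideas. The scheme writes each direct gain as a rational function of one auxiliary variable, with generic poles. An edge colouring then shows that this single design jams every coalition. The converse admits the colluders one at a time and charges each of them for the message it decodes, so that the interior terms cancel and only a boundary remains. We use no result of \cite{source}.

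Section~\ref{prob} gives the model and Section~\ref{main} the results. Sections~\ref{ach} and~\ref{conv} prove the lower and upper bounds, and Section~\ref{concl} concludes.

\section{Problem Statement}\label{prob}
Receiver $i$ hears a set $\Gamma(i)\ni i$ of transmitters. Over $N$ channel uses it observes
\begin{equation}
\y_i=\sum_{k\in\Gamma(i)}h_{ik}\X_k+\z_i ,
\end{equation}
where the $\z_i$ are independent standard Gaussian vectors. The gains $h_{ik}$, $k\in\Gamma(i)$, are real, nonzero, constant and known to all. The other entries of $H=(h_{ik})$ are zero. ``Almost all gains'' refers to Lebesgue measure on the nonzero entries. We write $\Gamma(B)=\bigcup_{i\in B}\Gamma(i)$. In the network on an undirected graph, $\Gamma(i)$ consists of $i$ and its neighbours.

The messages $W_k$ are independent and uniform, with rates $R_k$. Transmitter $k$ encodes $W_k$ using private randomness only, subject to $\|\X_k\|^2\le NP$. Logarithms are binary, and the subscript $-j$ denotes all indices except $j$.

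\begin{defi}[Secure rates against $t$ receivers]
Let $1\le t\le K-1$. A rate tuple is $t$-secure if, for every $\epsilon>0$ and all large $N$, some code lets each receiver $i$ decode $W_i$ from $\y_i$ with error probability below $\epsilon$, while
\begin{equation}\label{sec}
I(W_{B^c};\y_B)\le N\epsilon\quad\text{whenever }|B|\le t.
\end{equation}
\end{defi}

Let $C_t(P)$ be the supremum of the $t$-secure sum rates. The s.s.d.f.\ is $D_t=\limsup_{P\to\infty}C_t(P)/(\frac12\log P)$. Our lower bounds also hold for the lower limit.

The case $t=1$ is the model of \cite{xie15}. The case $t=K-1$ is equivalent to Definition~1 of \cite{source}, which imposes \eqref{sec} only for $|B|=K-1$. Indeed, $I(W_{B^c};\y_B)\le\sum_{j\notin B}I(W_j;\y_{-j},W_{-j})$, and Fano's inequality removes $W_{-j}$.

\section{Main Results}\label{main}
Define the expansion of the network by
\begin{equation}
\lambda_t=\min_{1\le|B|\le t}\frac{|\Gamma(B)|}{|B|}.
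\end{equation}

\begin{theorem}[Achievable secure rates]\label{t1}
In every network, for every $t$ and almost all gains, all users can simultaneously achieve $(\lambda_t-1)/(2\lambda_t-1)$ $t$-secure degrees of freedom.
\end{theorem}

For full connectivity and $t=1$ this is the value in \cite{xie15}. Our main result is that it is optimal on lattices. Fix a pattern $\U\subseteq\{-\rho,\dots,\rho\}^n$ with $0\in\U\ne\{0\}$. The \emph{lattice network} of side $L$ has user set $(\ZZ/L\ZZ)^n$ and $\Gamma(i)=i+\U$. Its gains need not be translation invariant.

\begin{theorem}[Lattice networks]\label{t2}
If $L>(2\rho+1)t$, then $\lambda_t$ is the minimum of $|B+\U|/|B|$ over $B\subset\ZZ^n$ with $1\le|B|\le t$, and for almost all gains
\begin{equation}
D_t=K\,\frac{\lambda_t-1}{2\lambda_t-1}.
\end{equation}
The upper bound holds for all nonzero gains.
\end{theorem}

\begin{corollary}\label{c1}
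Under the assumptions of Theorem~\ref{t2}, the ring $\U=\{-1,0,1\}$ has $D_t=2K/(t+4)$. If $\U$ generates the group $\ZZ^n$ and its convex hull has volume $V$, then
\begin{equation}
D_t/K=(1+o(1))\,n\,(V/t)^{1/n}\qquad(t\to\infty).
\end{equation}
\end{corollary}

The leading term is $\sqrt{8/t}$ for the square lattice and $\sqrt{12/t}$ for hexagonal cells.

The remaining results concern full collusion. Colour some vertices of a graph blue, and repeatedly let a blue vertex with exactly one non-blue neighbour \emph{force} that neighbour to become blue. The \emph{zero forcing number} $Z$ \cite{aim} is the least size of an initial set that turns the whole graph blue.

\begin{theorem}[Full collusion]\label{t3}
Consider a connected graph with $K\ge3$ vertices, $\ell$ leaves and zero forcing number $Z$. For almost all gains:
\begin{enumerate}
\item[(a)] $\ell/2\le D_{K-1}\le Z$.
\item[(b)] For a tree, $D_{K-1}=\ell/2$. For a line, $D_{K-1}=1$.
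\item[(c)] For the $L\times L$ grid (without wrap-around),
$\frac12\lfloor (L-7)/12\rfloor\le D_{K-1}\le L$.
\end{enumerate}
\end{theorem}

In contrast, Theorem~\ref{t1} gives $D_1\ge K/3$ on all these graphs.

\begin{theorem}[Finite SNR]\label{t4}
Consider a graph with maximum degree $\Delta\ge1$. Suppose that $h_{ii}=1$ and that all cross gains satisfy $g/\kappa\le|h_{ik}|\le g$, where $g>0$ and $\kappa\ge1$. Put $R_0=\frac12\log(1+\frac{P}{1+g^2P})$. For every $P>0$,
\begin{multline}
-\log(1+\Delta)\le\frac{C_{K-1}(P)}{K}-R_0\\
\le\frac12\log(\kappa^2\Delta)+\frac{Z}{2K}\log(1+g^2P).
\end{multline}
\end{theorem}

On a grid of side $L\ge\log(1+g^2P)$ the difference therefore lies between $-\log5$ and $\frac32+\log\kappa$ bits. The lower bound uses Gaussian wiretap codes without jamming. For two users, Chen \cite{chen} proved this scheme approximately optimal under weak interference. On a large grid it is approximately optimal at every interference strength.

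\section{Achievability Scheme}\label{ach}
We first reduce the problem to linear algebra. The reduction combines real interference alignment \cite{motahari} with structured jamming and binning as in \cite{xie15}. We then construct the required precoders.

Let the gains be elements of $F=\QQ(\xi)$, where $\xi$ is a finite list of parameters. Let $\theta_1,\dots,\theta_w\in F$ be algebraically independent over $\QQ$, and put $F_0=\QQ(\theta)$. A \emph{design} gives transmitter $k$ a list of $m_k\ge0$ message precoders and a finite list of jamming precoders, all in $F$. Its formal input $x_k$ is a linear combination of its precoders, whose coefficients in $F_0$ are called \emph{symbols}. Let $v_k$ denote its message symbols. We require the following.
\begin{enumerate}
\item[(A)] If $m_i>0$, the possible outputs $(Hx)_i$ span an $F_0$-space of dimension at most $\delta$, and $(Hx)_i$ determines $v_i$.
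\item[(B)] If $|B|\le t$, every value of $(Hx)_B$ produced by message symbols of users outside $B$ can also be produced by jamming symbols alone.
\end{enumerate}

\begin{lemma}\label{align}
Given such a design, the degrees of freedom $(m_i/\delta)_i$ are achievable $t$-securely for almost all real $\xi$.
\end{lemma}

The proof occupies the next four subsections.

\subsection{Codebook construction}
Let $\Lambda(T,Q)$ be the set of polynomials in $\theta$ with degree less than $T$ in each variable and integer coefficients in $[-Q,Q]$. It has $(2Q+1)^{T^w}$ elements. Let $p$ be the law under which all symbols are independent and uniform on $\Lambda(T,Q)$. Each user with $m_k>0$ draws $2^{N(R_k+R')}$ sequences $\bv_k$ i.i.d.\ from $p$ and splits them into $2^{NR_k}$ equal bins.

\subsection{Encoding}
Transmitter $k$ picks a sequence uniformly from bin $W_k$. At each channel use it draws fresh jamming symbols from $p$ and sends $\gamma x_k$, evaluated at the real point $\xi$. We take $\gamma=c_1\sqrt P/Q$, where $c_1=c_1(T,\xi)>0$ is small enough to meet the power constraint.

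\subsection{Decoding}
At each receiver $i$, choose an $F_0$-basis $(e_{ib})_b$ of the possible outputs and write $(Hx)_i=\sum_be_{ib}s_{ib}$. Scale the basis so that the coordinates $s_i=(s_{ib})_b$ are $\ZZ[\theta]$-linear in the symbols. Then $s_{ib}\in\Lambda(T+c,cQ)$ for an integer $c$ that depends only on the design.

Let $m_i>0$. The noiseless signal is $\gamma$ times an integer combination of at most $M=\delta(T+c)^w$ functions $e_{ib}\theta^\alpha$. These are linearly independent over $\QQ$. They are rational functions with rational coefficients, so they are also independent over $\mathbb R$.

We use the theorem of Kleinbock and Margulis \cite{km} in the following form. Given at most $M$ linearly independent real analytic functions on a connected open set, at almost every point there is $c_2>0$ such that each nonzero integer combination with coefficients bounded by $Q'$ has modulus at least $c_2Q'^{-M}$.

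Take $Q=\lfloor P^{1/(2M+4)}\rfloor$. For almost all $\xi$, distinct values of $s_i$ then give signals at distance at least a constant times $Q$. So $s_i$, and by (A) also $v_i$, can be recovered from one output $y_i$ with vanishing error as $P\to\infty$. By Fano's inequality,
\begin{equation}\label{rel}
I(v_i;y_i)\ge(m_iT^w-o(1))\log Q .
\end{equation}
Averaged over the codebooks, the channel from $v_i$ to $y_i$ is memoryless. Decoding is thus reliable if $R_i+R'<I(v_i;y_i)$.

\subsection{Analysis of Security}
Fix $B$ with $|B|\le t$. Let $\nu$ be the rank of the linear map from the jamming symbols to $s_B$. By (B), including the symbols $v_{B^c}$ leaves this rank unchanged. Given $v_B$, some $\nu$ coordinates of $s_B$ therefore determine the rest, and
\[
H(s_B|v_B)\le\nu\log|\Lambda(T+c,cQ)|.
\]
Next choose $\nu$ jamming symbols with independent columns. They are determined by $s_B$ and all the other symbols, so $H(s_B|v_B,v_{B^c})\ge\nu\log|\Lambda(T,Q)|$. Hence
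\begin{equation}\label{leak}
I(v_{B^c};s_B|v_B)\le\nu\big((T+c)^w-T^w\big)\log Q+O_T(1).
\end{equation}

Set $R'=1+\max_BI(v_{B^c};s_B|v_B)$. Let $\mathcal C$ denote the codebooks. The standard resolvability argument \cite{hou} gives
\begin{align*}
I(W_{B^c};\y_B|\mathcal C)&\stackrel{(a)}{\le}I(W_{B^c};\bs_B|\bv_B,\mathcal C)\\
&\stackrel{(b)}{\le}\mathbb E\log\frac{\Pr(\bs_B|W_{B^c},\bv_B,\mathcal C)}{p(\bs_B|\bv_B)}\\
&\stackrel{(c)}{\le}\mathbb E\log\sum_{J}2^{-NR'|J|}\frac{p(\bs_B|\bv_J,\bv_B)}{p(\bs_B|\bv_B)},
\end{align*}
where $J$ runs over the sets of message-carrying users outside $B$. Step (a) holds because $\y_B$ is a noisy function of $\bs_B$, and $\bv_B$ is independent of $W_{B^c}$ given $\mathcal C$. Step (b) is nonnegativity of divergence. For (c), write the numerator as an average over the indices within the bins. Group its terms by the set $J$ of users whose index is the transmitted one, and apply Jensen's inequality to the unsent codewords.

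The term $J=\emptyset$ equals $1$. In any other term, the logarithm of the ratio is a sum of $N$ bounded i.i.d.\ variables with mean at most $R'-1$. By Hoeffding's inequality that term is below $2^{-N/2}$, except with exponentially small probability. The logarithm of the whole sum is always $O(N)$, so the leakage tends to zero.

Consequently one choice of codebooks makes all errors and leakages small, with $R_i=I(v_i;y_i)-R'-1$. Now use \eqref{rel}, \eqref{leak} and $\frac12\log P\sim(M+2)\log Q$. Letting $P\to\infty$ and then $T\to\infty$ proves Lemma~\ref{align}.

\subsection{Proof of Theorem \ref{t1}}
Assume $\lambda_t>1$, since otherwise there is nothing to prove. Write $\lambda_t=d/(d-m)$ with integers $0<m<d$. Introduce a variable $a$ and put
\begin{equation}
h_{kk}=r_k(a)/q_k(a),
\end{equation}
where $q_k$ is monic of degree $m$ and $r_k$ has degree at most $m$. Let $\theta$ consist of the cross gains and all free coefficients of these polynomials, and let $\xi=(\theta,a)$.

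Wherever all $q_k(a)\ne0$, replacing the constant term of each $r_k$ by $h_{kk}$ is a smooth invertible change of coordinates. By Fubini's theorem, achievability for almost all $\xi$ implies achievability for almost all gains.

Let $\mathcal P_j$ be the space of polynomials in $a$ over $F_0$ of degree less than $j$. The design is
\begin{equation}
x_k=v_k+q_ku_k,\qquad v_k\in\mathcal P_m,\quad u_k\in\mathcal P_{d-m},
\end{equation}
where the coefficients of $v_k$ are message symbols and those of $u_k$ are jamming symbols. Then
\[
(Hx)_i\in r_iv_i/q_i+\mathcal P_d\subseteq q_i^{-1}\mathcal P_{d+m}.
\]
Since $r_i$ and $q_i$ are coprime over $F_0$, reducing $q_i(Hx)_i$ modulo $q_i$ determines $v_i$. Thus (A) holds with $\delta=d+m$.

Fix $B$ with $|B|\le t$. Messages from outside $B$ produce outputs in $\mathcal P_d^B$. For (B) it suffices to show that the map
\begin{equation}\label{jam}
(u_k)_k\mapsto\Big(r_iu_i+\sum_{k\ne i}h_{ik}q_ku_k\Big)_{i\in B}\in\mathcal P_d^B
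\end{equation}
is onto. Its matrix has entries in $\ZZ[\theta]$, so we need only find one real $\theta$ at which it has full row rank. This point may depend on $B$, although the design does not.

Every $B'\subseteq B$ satisfies $d|B'|\le(d-m)|\Gamma(B')|$. Apply Hall's theorem to $d$ copies of each receiver in $B$ and $d-m$ copies of each transmitter. We obtain a bipartite multigraph of existing links in which each receiver in $B$ has degree $d$ and each transmitter has degree at most $d-m$. By K\H{o}nig's edge colouring theorem, it splits into $d$ matchings $\mathcal M_1,\dots,\mathcal M_d$, each covering $B$.

Each transmitter $k$ is missed by at least $m$ matchings. Let $E_k\subset\{1,\dots,d\}$ index $m$ of them, and specialize
\[
q_k(a)=\prod_{j\in E_k}(a-j),\qquad r_k=\eta_kq_k
\]
with real $\eta_k$. At the points $j=1,\dots,d$, the polynomial $q_ku_k$ vanishes for $j\in E_k$ and takes arbitrary values at the other $d-m$ points. Evaluation at these points thus splits \eqref{jam} into $d$ independent blocks. Block $j$ is the submatrix of $H$ with rows $B$ and columns $\{k:j\notin E_k\}$, with $\eta_k$ in place of $h_{kk}$. It contains the matching $\mathcal M_j$, so one of its maximal minors is a nonzero polynomial in the cross gains and the $\eta_k$. A generic choice of these makes all $d$ minors nonzero, which proves (B).

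Lemma~\ref{align} now gives each user $m/(d+m)=(\lambda_t-1)/(2\lambda_t-1)$ degrees of freedom.

\subsection{Lower bounds in Theorem \ref{t3}}
In both designs below, each user in a set $S$ has one message symbol, the other users only jam, and $\delta=2$. To verify (B) we give, for each $j\in S$, an input $x$ made of the message symbol $v_j=1$ and jamming, such that $Hx$ vanishes outside $j$. Lemma~\ref{align} then yields $D_{K-1}\ge|S|/2$.

\emph{Leaves.} Let $S$ be the set of leaves and $O$ its complement. No two leaves are adjacent. Put $h_{jj}=a\eta_j$ for $j\in S$, and
\[
\Sigma=H_{OO}-H_{OS}H_{SS}^{-1}H_{SO}.
\]
Each leaf has one neighbour, so $\Sigma$ and $H_{OO}$ differ only on the diagonal. We may therefore take as free parameters $\theta$ the cross gains, the $\eta_j$ and the diagonal of $\Sigma$, with $\xi=(\theta,a)$. Fubini's theorem applies as before.

Each user in $O$ has the jamming precoder $1$. Each leaf has the message precoder $1$ and the jamming precoder $1/a$. Then $(Hx)_j\in a\eta_jv_j+F_0$, which gives (A). Let $\mathbf e_j$ be the $j$th unit vector. The input
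\[
x_O=-\Sigma^{-1}H_{OS}\mathbf e_j,\qquad x_S=\mathbf e_j-H_{SS}^{-1}H_{SO}x_O
\]
has the required form and satisfies $Hx=h_{jj}\mathbf e_j$. This gives (B).

\emph{Grid.} Index the vertices by (column, row) in $\{1,\dots,L\}^2$. Assume $\tau=\lfloor(L-7)/12\rfloor\ge1$, and let $S=\{(12l,1):1\le l\le\tau\}$. Let $A$ be the set of the $3\tau$ neighbours of $S$. For $k\in A$, let $\bar k$ be its neighbour in $S$. Take $\xi$ to be the gains, and put $G=H^{-1}$.

\begin{lemma}\label{ind}
The functions $b_{kj}=h_{\bar kk}G_{kj}$, for $k\in A$ and $j\in S$, are algebraically independent.
\end{lemma}

\begin{IEEEproof}
A polynomial relation among them would hold wherever $H$ is invertible, even if some gains vanish. With unit diagonal, the equation $Hx=e$ reads $x_i=e_i-\sum_{k\ne i}h_{ik}x_k$. It describes a linear circuit on the grid with arbitrary weights. A \emph{wire} is a path on which each vertex copies its predecessor.

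Two wires can cross within a $3\times3$ block, by the linear version of the familiar exclusive-or crossover. Let a horizontal signal $x$ and a vertical signal $y$ enter at midpoints of two sides. The centre computes $x+y$. The horizontal exit also receives $y$ through a corner and subtracts it, which gives $x$. The vertical exit receives $x$ through the opposite corner and adds $(\mu-1)x$, which gives $y+\mu x$ for any chosen $\mu$.

For each $l$, run a wire from $(12l,2)$ up to $(12l,3l+3)$ and then both ways along that row. Call its signal $\omega_l$. Also run three collecting wires, starting with value $0$ in row $3\tau+4$, down the columns $12l-3$, $12l+3$ and $12l+6$. Continue them along rows $1$, $2$ and $1$ to $(12l-1,1)$, $(12l,2)$ and $(12l+1,1)$, respectively. The vertex $(12l,2)$ adds its collecting wire to the value at $(12l,1)$. All unused weights, including those entering $S$, are zero.

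Every crossing has both coordinates divisible by $3$, so the crossover blocks are disjoint. Take $\mu=0$ on upward wires and arbitrary $\mu$ on collecting wires. For $e$ supported on $S$, the three types of vertices in $A$ then carry
\[
\omega=e_S+\Phi_0\omega,\qquad\Phi_1\omega,\qquad\Phi_2\omega,
\]
with arbitrary $\tau\times\tau$ matrices $\Phi_0,\Phi_1,\Phi_2$. All values are determined by $\omega$ and $e_S$, so $H$ is invertible whenever $I-\Phi_0$ is. The resulting submatrices $G_{AS}$ fill an open set of $3\tau\times\tau$ matrices.

Now change each $h_{\bar kk}$ from $0$ to $\varepsilon$. As $\varepsilon\to0$, the matrix $(b_{kj}/\varepsilon)$ tends to the chosen $G_{AS}$. The lowest homogeneous part of a nonzero relation would therefore vanish on an open set, which is impossible.
\end{IEEEproof}

Let $b$ be one of the $b_{kj}$, and let $\theta$ list the ratios of the others to $b$. By Lemma~\ref{ind}, these ratios are algebraically independent and $b\notin F_0$. User $j\in S$ has the message precoder $1/h_{jj}$ and the jamming precoder $b/h_{jj}$. User $k\in A$ has the jamming precoder $b/h_{\bar kk}$. Every other user $k$ has the jamming precoders $G_{kj}$, $j\in S$.

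Then $(Hx)_j\in v_j+bF_0$, which gives (A). For (B), take $x$ to be column $j$ of $G$. It has the required form because $b_{kj}\in bF_0$ and, for $i\in S$,
\[
h_{ii}G_{ij}=\mathbf 1\{i=j\}-\sum_{k:\,\bar k=i}b_{kj}.
\]

\subsection{Lower bound in Theorem \ref{t4}}
Each user employs a random Gaussian wiretap code \cite{leung} of power $P'=P/(1+g^2P)$, so that $g^2P'\le1$. Treating interference as noise supports a codebook rate of
\[
\tfrac12\log\Big(1+\frac{P'}{1+\Delta}\Big)\ge R_0-\tfrac12\log(1+\Delta).
\]
Even given $\X_{-j}$, the outputs $\y_{-j}$ amount to a scalar Gaussian observation of $\X_j$ with SNR at most $\Delta$. Binning at any rate above $\frac12\log(1+\Delta)$ therefore hides $W_j$, and the bound follows.

\section{Converse}\label{conv}
Fix a reliable $t$-secure code. We omit terms that vanish as $\epsilon\to0$ and $N\to\infty$. For $P\ge1$, the notation $O(1)$ denotes a quantity bounded in terms of the gains alone. Write $\X$ for all the inputs, and put
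\[
f_k(\beta)=\tfrac1NI(\X_k;\beta\X_k+\z),\qquad\alpha_k^2=\sum_ih_{ik}^2 .
\]
For $0\le\beta\le\alpha$ we have
\begin{equation}\label{gain}
0\le f_k(\alpha)-f_k(\beta)\le\frac12\log\frac{1+\alpha^2P}{1+\beta^2P}.
\end{equation}
To see this, realize the weaker output as a degraded version of the stronger one. The difference is then a conditional mutual information, which is maximized by a Gaussian input \cite{leung}.

\subsection{Admitting the colluders one at a time}
Order a set $B$ of receivers, and let $\y_{<i}$ be the outputs of those before $i$. Call a transmitter $k\ne i$ \emph{new at} $i$ if it is heard by $i$ and by no earlier member of $B$.

\begin{lemma}\label{order}
Suppose that $|B|\le t$, or that $t=K-1$ and $B$ contains all users. Let $B_0\subseteq B$, and let $k(i)$ be new at $i$ for each $i\in B_0$. Then
\begin{equation}\label{key}
\sum_{j\in\Gamma(B)}R_j\le\sum_{k\in\Gamma(B)}f_k(\alpha_k)-\sum_{i\in B_0}f_{k(i)}(|h_{i,k(i)}|).
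\end{equation}
\end{lemma}

\begin{IEEEproof}
Receiver $i$ decodes $W_i$, which is secret from its predecessors. Hence
\begin{equation}\label{step}
I(W_i;\y_i|\y_{<i})\ge NR_i ,
\end{equation}
and so $I(\X;\y_i|\y_{<i})\ge NR_i$. If $k$ is new at $i$, we get more:
\begin{align}
I(\X;\y_i|\y_{<i})&=I(\X_{-k};\y_i|\y_{<i})\nonumber\\
&\quad+I(\X_k;\y_i|\y_{<i},\X_{-k})\nonumber\\
&\ge NR_i+Nf_k(|h_{ik}|).\label{helper}
\end{align}
The first term is bounded by \eqref{step}, since $W_i$ affects the outputs only through $\X_{-k}$. The second equals $Nf_k(|h_{ik}|)$, since $(\X_k,\z_i)$ is independent of $(\y_{<i},\X_{-k})$. The chain rule gives
\begin{equation}\label{low}
\tfrac1NI(\X;\y_B)\ge\sum_{i\in B}R_i+\sum_{i\in B_0}f_{k(i)}(|h_{i,k(i)}|).
\end{equation}

Let $\partial=\Gamma(B)\setminus B$. By \eqref{sec}, we may replace $I(\X;\y_B)$ by $I(\X;\y_B|W_\partial)$. The inputs are independent given $W_\partial$, so
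\begin{align*}
I(\X;\y_B|W_\partial)&\le\sum_{k\in\Gamma(B)}I(\X_k;\y_B|\X_{-k},W_\partial)\\
&\le\sum_{k\in\Gamma(B)}I(\X_k;\alpha_k\X_k+\z|W_\partial).
\end{align*}
For $k\in B$ the summand is $Nf_k(\alpha_k)$. For $k\in\partial$ it is $Nf_k(\alpha_k)-I(W_k;\alpha_k\X_k+\z)$. This is at most $N(f_k(\alpha_k)-R_k)$, because $\y_k$ is a stochastically degraded version of $\alpha_k\X_k+\z$. Comparison with \eqref{low} proves \eqref{key}.
\end{IEEEproof}

Without predecessors, \eqref{helper} is a form of the ``role of a helper'' lemma of Xie and Ulukus \cite[Lemma~1]{xie15}. The second half of the proof parallels their secrecy penalty. The new step is to apply \eqref{helper} repeatedly within one coalition.

\subsection{Proof of Theorem \ref{t2}}
Let $B$ be a set of at most $t$ users. Since $L>(2\rho+1)t$, the set $B+\{-\rho,\dots,\rho\}^n$ misses a residue in every coordinate. Cutting the torus there identifies $B$ with a subset of $\ZZ^n$, and $\Gamma(B)$ with $B+\U$.

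Conversely, take a smallest minimizer of $|B+\U|/|B|$ in $\ZZ^n$. It cannot be split into two parts with disjoint neighbourhoods, so its width in each coordinate is at most $2\rho(t-1)<L$. It therefore embeds in the torus, and its neighbourhood does not grow. The two minima are thus equal.

Now take a minimizer $B$, viewed in $\ZZ^n$, and order it lexicographically. Reversing the order if necessary, we may assume that the largest element $u$ of $\U$ is nonzero. If $i'<i$ and $u'\in\U$, then $i'+u'<i+u$. So $i+u$ is new at $i$ for every $i\in B$.

Put $R=\sum_jR_j$ and $f=\sum_kf_k(1)$. By \eqref{gain}, changing a positive argument of $f_k$ to $1$ costs $O(1)$. Sum \eqref{key}, with $B_0=B$, over all $K$ translations of $B$. This gives
\[
|\Gamma(B)|\,R\le(|\Gamma(B)|-|B|)f+O(1),
\]
that is, $\lambda_tR\le(\lambda_t-1)f+O(1)$.

Next apply \eqref{helper} to the single receiver $i$ with $k=i+u$. Since $I(\X;\y_i)\le N(\frac12\log P+O(1))$, summing over $i$ gives
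\[
R+f\le\tfrac K2\log P+O(1).
\]
Eliminating $f$, we obtain $(2\lambda_t-1)R\le(\lambda_t-1)\frac K2\log P+O(1)$. This matches Theorem~\ref{t1}.

\subsection{Proof of Corollary \ref{c1}}
For the ring, $|B+\U|\ge|B|+2$, with equality for intervals. Hence $\lambda_t=(t+2)/t$.

If $\U$ generates $\ZZ^n$, a theorem of Ruzsa \cite{ruzsa} (see \cite[Theorem~2]{barber}) states that
\[
\min_{|B|=j}|B+\U|-j=(1+o(1))\,nV^{1/n}j^{1-1/n}
\]
as $j\to\infty$. The left side is positive for every $j\ge1$. It follows that $\lambda_t-1\sim n(V/t)^{1/n}$ and $2\lambda_t-1\to1$.

\subsection{Upper bounds in Theorems \ref{t3} and \ref{t4}}
Run the forcing process from a minimum zero forcing set. List the forcing vertices in the order in which they act, followed by all other vertices. Once a vertex has acted, it and all its neighbours are blue. So if $i$ forces $k$, then $k$ is new at $i$. In that case put $\beta_k=|h_{ik}|$, and put $\beta_k=0$ for the $Z$ initial vertices. Lemma~\ref{order} and \eqref{gain} give, for all gains and every $P$,
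\begin{equation}\label{zf}
C_{K-1}(P)\le\sum_{k=1}^K\frac12\log\frac{1+\alpha_k^2P}{1+\beta_k^2P}.
\end{equation}
Hence $D_{K-1}\le Z$. The first column of a grid is a zero forcing set, so $Z\le L$ there. This completes Theorem~\ref{t3}(a) and (c).

Under the assumptions of Theorem~\ref{t4}, we have $1+\alpha_k^2P\le\Delta(1+P+g^2P)$ for all $k$, and $1+\beta_k^2P\ge(1+g^2P)/\kappa^2$ for forced $k$. Substitution in \eqref{zf} completes that theorem.

It remains to prove Theorem~\ref{t3}(b). For almost all gains, every principal submatrix of $H$ is invertible. We claim that every path $j_1,\dots,j_s$ in the tree then satisfies
\begin{equation}\label{path}
R_{j_1}+\dots+R_{j_s}\le\tfrac12\log P+O(1).
\end{equation}

List the receivers off the path first, followed by $j_1,\dots,j_s$. Ignore the noise for a moment. The input $\X_{j_r}$ and the outputs in the subtrees hanging from $j_r$ determine the inputs in those subtrees, by invertibility. Together with $\X_{j_{r-1}}$ (if $r>1$) and the output at $j_r$, these determine $\X_{j_{r+1}}$. By induction, each input $\X_j$ on the path is a linear combination of $\X_{j_1}$ and the noiseless outputs before $j$.

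Put $\tilde\X=\X_{j_1}+\z$ with fresh noise $\z$. From $(\tilde\X,\y_{<j})$ we can thus form $\X_j$ plus independent white Gaussian noise whose variance depends only on the gains. The message $W_j$ is decodable from $h_{jj}\X_j+\z_j$. By \eqref{gain}, raising the noise level by a fixed factor loses $O(1)$ bits per channel use. Therefore $H(W_j|\tilde\X,\y_{<j})\le N\cdot O(1)$, and \eqref{step} gives
\[
R_j\le\tfrac1NI(\tilde\X;\y_j|\y_{<j})+O(1).
\]
By the chain rule and data processing, the information terms along the path sum to at most $f_{j_1}(1)\le\frac12\log(1+P)$. This proves \eqref{path}.

Finally, walk once around the tree, traversing each edge twice, and cut the walk at the leaves. The result is $\ell$ paths that cover every vertex at least twice. Summing \eqref{path} over them gives $2D_{K-1}\le\ell$, which matches part (a).

\section{Conclusion}\label{concl}
On lattice networks that are large relative to the coalition size, vertex expansion determines the secure degrees of freedom exactly for almost all gains. Under the secrecy definition of \cite{source}, no coding scheme makes the s.s.d.f.\ grow on a line, or grow faster than $\sqrt K$ on a square grid. Theorem~\ref{t1} is not tight for every network, as a star under full collusion shows. We have not determined the leading constant for the grid under full collusion, or the value for general graphs.

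\end{document}
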